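# When Can Independent Factor Models Be Pooled? A Classification for Two Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a linear model with independent factors and known loadings holds in each of two groups. We ask when it also holds in the pooled population. We assume that factors have finite variances and characteristic functions without real zeros, and that no two columns of loadings are proportional. Whatever the numbers of factors and measurements, groups that can be pooled differ along at most four dimensions, and four is attained. Under the rank condition of Bonhomme and Robin (2008) we obtain a complete list: the groups differ in one factor, in three factors governed by a plane cubic curve, or in six factors governed by Ptolemy's identity. If factors also have zero means, the last case disappears. In the three-factor case the pooled data then satisfy every restriction of the model, yet deconvolution recovers the wrong distributions.

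**JEL codes:** C14, C38.

**Keywords:** Factor models, deconvolution, aggregation, mixtures, functional equations.

## 1 Introduction

This paper is about the model $Y=AX$, where $A$ is a known $L\times K$ matrix and the components of $X$ are independent with unknown distributions. We ask whether the model survives aggregation. If it holds in two groups, with common loadings and group-specific factor distributions, can it also hold when the groups are pooled?

The question is suggested by the application in Bonhomme and Robin (2008, hereafter BR). Building on Kotlarski (1967) and Székely and Rao (2000), BR estimate the distributions of up to $L(L+1)/2$ factors. They decompose earnings into shocks that are independent in the full sample. They then sort workers by job mobility, and find that both permanent and transitory shocks are more dispersed among frequent job changers. It would be just as natural to assume independence within mobility groups. One would like to know when the two assumptions are compatible and, if groups are unobserved, when the overidentifying restrictions reveal them.

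The answer is classical when $A$ has full column rank. A mixture of two product distributions is a product only if they differ in at most one coordinate, an observation that goes back to Yule (1903). Kanamori, Hirose and Yamamoto (2026) give related rank conditions for combinations of several product distributions. We have not found the question treated when the columns of $A$ are linearly dependent, which is the case that calls for deconvolution.

The problem leads to a functional equation, two special cases of which have been studied for other purposes. With $L=2$, $K=3$ and analytic unknowns, it is an addition theorem that Braden and Buchstaber (1997) treat with elliptic functions. Its link with cubic curves is an instance of the theorem of Graf and Sauer (1924). When all unknowns are powers of linear forms, the equation describes a pencil of hypersurfaces with three completely reducible members. Pereira and Yuzvinsky (2008) bound the number of variables in such a pencil. Neither case covers general loadings, or characteristic functions that are only twice differentiable.

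We assume finite variances and nonvanishing characteristic functions, and obtain three results. First, if two groups can be pooled, the ratio of their characteristic functions depends on at most four linear combinations of its arguments. This bound is sharp and needs no rank condition. Second, under BR's rank condition we list all cases of pooling. More than one factor can differ if and only if three columns of $A$ are linearly dependent. Third, under the same condition and with zero means, the exceptions lie in a three-parameter family for each group share. In each of them deconvolution misses the pooled factor distributions by an explicit fourth-order term.

The main step is to show that nontrivial pooling forces the ratios of factor characteristic functions to be meromorphic in the whole complex plane, however heavy the tails. Their complex zeros then impose a Sylvester–Gallai condition on the columns of $A$, to which we apply an argument of Edelstein and Kelly (1966). Dvir and Shpilka (2007) proposed using such conditions for identities between products of linear forms.

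Section 2 derives the functional equation. Section 3 gives the dimension bound and section 4 the classification. Section 5 returns to earnings, and section 6 concludes. Proofs are collected in the appendix.

## 2 Pooling restrictions

### 2.1 Model and assumptions

Throughout, the columns $a_1,\dots,a_K$ of $A$ are nonzero and pairwise non-proportional. A distribution *follows the model* if it is that of $AX$ for some $X$ satisfying the next assumption. Means are unrestricted until section 4.2.

**Assumption A1** *The factors $X_1,\dots,X_K$ are independent, with finite variances and characteristic functions that vanish nowhere on $\mathbb R$.*

Let $0<p<1$ and $q=1-p$. Two distributions $P_1,P_2$ *pool at $p$* if $P_1$, $P_2$ and $P_0=pP_1+qP_2$ all follow the model.

From section 4 on we also impose BR's rank condition, in the following equivalent form.

**Assumption A2** *The matrices $a_ka_k^{\mathrm T}$, $k=1,\dots,K$, are linearly independent.*

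Adding to $X$ a constant vector in the kernel of $A$ leaves $Y$ unchanged. We call this a *relocation*. We also rescale columns and factors freely, allowing changes of sign.

**Example 1** The measurement error model can be written $Y_1=X_1-X_3$, $Y_2=X_2-X_3$. It satisfies A2, and $a_1+a_2+a_3=0$.

**Example 2** BR's spatial model has the six columns $(1,\rho,\rho)^{\mathrm T}$, $(\rho,1,\rho)^{\mathrm T}$, $(\rho,\rho,1)^{\mathrm T}$, $e_1,e_2,e_3$, where the $e_j$ are the unit vectors. It satisfies A2 unless $\rho\in\{-2,0,1\}$.

### 2.2 Restrictions on characteristic functions

Let $\varphi_r(t)=\prod_k\varphi_{rk}(a_k^{\mathrm T}t)$ be the characteristic function (c.f.) of $P_r$, for $r=0,1,2$. Put $F_k=\varphi_{1k}/\varphi_{0k}$ and $G_k=\varphi_{2k}/\varphi_{0k}$. Pooling gives
$$F(t)+G(t)=1,\qquad F(t)=p\prod_{k}F_k(a_k^{\mathrm T}t),\quad G(t)=q\prod_{k}G_k(a_k^{\mathrm T}t).\tag{1}$$

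Positive definiteness places no further restriction on smooth solutions of (1). Call a function $h$ Hermitian if $h(-\tau)=\overline{h(\tau)}$.

**Lemma 1** *Let $F_k,G_k$ be infinitely differentiable Hermitian functions on $\mathbb R$, without zeros and equal to one at the origin. If they satisfy (1), they arise from two distributions that pool at $p$.*

We call pooling *trivial* if $\varphi_1/\varphi_2$, or equivalently $F$, is a function of a single $a_k^{\mathrm T}t$. That function need not be analytic. All other solutions are rigid.

**Lemma 2** *If pooling is nontrivial, there are entire functions $U_{rk}$ without real zeros such that $F_k=U_{1k}/U_{0k}$ and $G_k=U_{2k}/U_{0k}$. For each $k$, no two of $U_{0k},U_{1k},U_{2k}$ have a common zero. The products $U_r(t)=\prod_kU_{rk}(a_k^{\mathrm T}t)$ satisfy*
$$U_0=pU_1+qU_2\quad\text{on }\mathbb C^L.\tag{2}$$

Our necessary conditions never use the positive definiteness of the $\varphi_{0k}$. They only require that $\varphi_0$ has no real zeros and that $\ln\varphi_0$ is a sum of $C^2$ functions of the $a_k^{\mathrm T}t$, which can always be taken Hermitian. This is BR's identifying restriction, their equation (5). So the results also describe when that restriction fails to detect two latent groups.

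## 3 A bound for arbitrary loadings

**Theorem 3** *Suppose that $P_1$ and $P_2$ pool at $p$. Then there is a subspace $E$, spanned by at most four columns of $A$, such that $\varphi_1(t)/\varphi_2(t)$ depends only on the orthogonal projection of $t$ on $E$. There is an example with $L=4$ and $K=12$ in which no subspace of dimension three has this property.*

Taking $t\perp E$, we see that at least $L-4$ linearly independent combinations of the measurements have the same joint distribution in the two groups. When groups are observed, this can be checked without deconvolution.

## 4 Classification under the rank condition

### 4.1 Arbitrary means

Say that the groups *differ only through* a set $H$ of factors if, after relocation, $F_k=G_k=1$ for all $k\notin H$. Let
$$C(\alpha,\beta)=\alpha\beta(\alpha-\beta).$$

**Theorem 4** *Let A2 hold, and let $P_1,P_2$ pool at $p$. If pooling is trivial, the groups differ only through one factor. Otherwise, after relabeling and rescaling, one of the following holds.*

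*(a) Triangle. The groups differ only through three factors, with $a_1+a_2+a_3=0$. There are real numbers $m_1,m_2,m_3$ and a real cubic polynomial $\Pi(\alpha,\beta)$, whose part of degree three is $C$, such that*
$$\Pi(q\delta,-p\delta)=-pq\prod_{k=1}^3(\delta-m_k)\quad\text{for all }\delta,\tag{3}$$
*and*
$$F_k(\tau)=\exp\int_0^{i\tau}\alpha_k(x)\,dx,\qquad G_k(\tau)=\exp\int_0^{i\tau}\beta_k(x)\,dx,\tag{4}$$
*where $(\alpha_k,\beta_k)$ solves*
$$\alpha'=-\partial_\beta\Pi,\qquad \beta'=\partial_\alpha\Pi,\qquad(\alpha(0),\beta(0))=(qm_k,-pm_k).\tag{5}$$

*(b) Quadrilateral. The groups differ only through six factors, with columns $b_j-b_l$, $1\le j<l\le4$, where $b_1,\dots,b_4$ are affinely independent. There are complex numbers $\lambda,c_1,\dots,c_4$ such that*
$$F=\frac{S_{12}S_{34}}{S_{13}S_{24}},\qquad G=\frac{S_{14}S_{23}}{S_{13}S_{24}},\qquad S_{jl}=\frac{\sinh\lambda(z_j-z_l)}{\lambda},\tag{6}$$
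*where $z_j=c_j+ib_j^{\mathrm T}t$, and $S_{jl}=z_j-z_l$ if $\lambda=0$.*

*Conversely, suppose that $A$ contains the required columns. Every choice in (a) for which the solutions of (5) exist along the whole imaginary axis arises from distributions that pool at $p$. So does every choice in (b) with real $\lambda\ge0$, real $c_1>c_2>c_3>c_4$, and $p=F(0)$.*

In case (a), $m_k$ is the difference between the group means of factor $k$. The solutions of (5) move along the curve $\Pi=0$, and are elliptic functions when this curve is smooth. Both kinds of exception depend on the group shares.

**Corollary 5** *Let A2 hold. If $P_1$ and $P_2$ pool at two different values of $p$, they differ only through one factor.*

### 4.2 Zero means

We now adopt BR's normalization. It entails no loss of generality when $Y$ has the same mean in both groups.

**Theorem 6** *Let A2 hold, and let all factors have mean zero.*

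*(i) Nontrivial pooling is of type (a). For each of the three factors, the variance in group 1 minus the variance in group 2 is the same number $\Delta\ne0$. Moreover $m_1=m_2=m_3=0$ and, for some real $\nu_1,\nu_2$,*
$$\Pi=C(\alpha,\beta)+(p\alpha+q\beta)(\nu_1\alpha+\nu_2\beta-\Delta).\tag{7}$$

*(ii) If $a_1+a_2+a_3=0$, every $(p,\Delta,\nu_1,\nu_2)$ with $\Delta\nu_1\nu_2\neq0$ occurs.*

*(iii) If the factors are symmetrically distributed in both groups, pooling is trivial.*

*(iv) Under nontrivial pooling, each of the three factors satisfies*
$$\ln\frac{\varphi_{0k}(\tau)}{p\varphi_{1k}(\tau)+q\varphi_{2k}(\tau)}=\frac{pq\Delta^2}{8}\,\tau^4+O(|\tau|^5).$$

In part (iv), the numerator is the c.f. that deconvolution recovers from pooled data. The denominator is the actual c.f. of the factor in the population. If fourth moments exist, deconvolution gets the variance and skewness right, and overstates the fourth cumulant by $3pq\Delta^2$.

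Every quadrilateral contains a triangle. Hence, under A2 and for any $p$, *nontrivial pooling is possible if and only if three columns of $A$ are linearly dependent.*

**Example 1 (continued)** If $x_1+x_2+x_3=0$, then $\prod_k(1-sx_k)$ is an affine function of $(s^2,s^3)$. Since $(9,27)=\frac5{32}(36,216)+\frac{27}{32}(4,-8)$,
$$\prod_k(1-3x_k)=\tfrac5{32}\prod_k(1-6x_k)+\tfrac{27}{32}\prod_k(1+2x_k).$$
Set $x_k=ia_k^{\mathrm T}t$ and divide by $\prod_k(1-3x_k)(1-6x_k)(1+2x_k)$. The result has the following meaning, with $V,V'$ independent centered standard exponential variables. Let the three factors be i.i.d. copies of $3V-2V'$ for a share $5/32$ of the population, and of $3V+6V'$ for the rest. Then pooled measurements are distributed exactly as if everyone had i.i.d. factors distributed as $6V-2V'$. The factor variances in the two groups are 13 and 45, and no test based on pooled measurements can detect the difference.

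**Example 2 (continued)** Up to sign, the $3\times3$ minors of $A$ are $1$, $\rho$, $\rho(1-\rho)$, $1-\rho^2$ and $(1-\rho)^2(1+2\rho)$. So only trivial pooling is possible when $\rho\notin\{-2,-1,-\frac12,0,1\}$. This includes the value $\rho=1/2$ that BR simulate.

## 5 Application to earnings dynamics

BR model earnings growth as $\varepsilon_t+r_t-r_{t-1}$, for $t=2,\dots,T$, with $r_1$ and $r_T$ absorbed into the first and last permanent shocks. The permanent shock $\varepsilon_t$ has column $e_t$, and the transitory shock $r_t$ has column $e_t-e_{t+1}$. Assumption A2 holds, and the dependent triples are $\{\varepsilon_t,r_t,\varepsilon_{t+1}\}$. There is no quadrilateral, because each column of a quadrilateral belongs to two dependent triples, whereas $r_t$ belongs to one.

So two groups can be pooled only if their differences are confined to one shock, or to one transitory shock and the two adjacent permanent shocks. Differences in risk at every date, such as one would expect between frequent job changers and other workers, violate the pooled model when $T\ge4$. When $T=3$, the reduced model is that of Example 1 up to signs, and all three factors can differ without leaving a trace.

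## 6 Conclusion

Independence within two groups and independence in their union are almost incompatible, unless the groups differ in a single factor. Under BR's assumptions, the possibility of an exception can be read from the loadings, and all exceptions can be described.

Our results concern two groups. With many groups there can be no absolute bound: if each factor is a two-component mixture and the labels are independent, there are $2^K$ groups and all factors vary. The sharp bound for a given number of groups remains open.

# APPENDIX

We write $u_k=a_k^{\mathrm T}t$. Let $f_k,g_k,f,g$ be the continuous logarithms of $F_k,G_k,F,G$ that are real at the origin. They are $C^2$. Put $d_k=f_k-g_k$ and $D=f-g$. Differentiating (1) gives
$$\nabla f=G\,\nabla D,\qquad\nabla g=-F\,\nabla D,\qquad\nabla F=FG\,\nabla D.\tag{8}$$

## A Proof of Lemma 1

Fix $k$ and write $R_0=1$, $R_1=F_k$, $R_2=G_k$. It suffices to find a positive function $\omega$ such that each $\omega R_r$ is a c.f. with finite variance. We can then take $\varphi_{rk}=\omega R_r$.

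Let $\chi_0$ be a smooth, nonnegative, compactly supported c.f. Put $\chi(\tau)=\sum_n\epsilon_n\chi_0(\tau/n)$, where the positive weights $\epsilon_n$ sum to one and decrease so fast that each $\chi R_r$ is a Schwartz function. Then $\chi>0$, and $\chi R_r$ is the Fourier transform of a real Schwartz function $s_r$ with integral one.

Let $h_b$ be the density proportional to $(1+|x|/b)^{-4}$. It has finite variance. It is a scale mixture of Laplace densities, so its c.f. $\widehat h_b$ is positive. Moreover,
$$\left|\frac{(h_b*s_r)(x)}{h_b(x)}-1\right|\le\int\left[(1+|y|/b)^4-1\right]|s_r(y)|\,dy.$$
The right-hand side is less than one for large $b$. Then $h_b*s_r$ is a density with finite variance, and we take $\omega=\chi\widehat h_b$. ∎

## B Proof of Lemma 2

Rescale so that $|a_k|=1$, and choose $\sigma\in(0,1)$ with $|a_j^{\mathrm T}a_k|\le\sigma$ for $j\ne k$. For $j\neq k$, choose $\xi_{jk}$ with $\xi_{jk}^{\mathrm T}a_j=0$ and $\xi_{jk}^{\mathrm T}a_k=1$. The operator $\mathcal D_k=\prod_{j\ne k}\partial_{\xi_{jk}}$ maps $\sum_jh_j(u_j)$ to $h_k^{(K-1)}(u_k)$, in the sense of distributions. This gives a standard fact (see Kagan, Linnik and Rao, 1973):

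(P) *If the $h_j$ are continuous and $\sum_jh_j(u_j)=0$ on a ball, each $h_j$ is a polynomial on the corresponding interval.*

**(i) A base point.** We claim that there is $t^0$ with $\nabla D(t^0)\notin\mathbb Ca_k$ for every $k$. Suppose not. Then the sets $\Omega_k=\{t:\nabla D(t)\in\mathbb Ca_k\setminus\{0\}\}$ are open. As pooling is nontrivial, two of them, $\Omega_k$ and $\Omega_l$, are nonempty.

Take a ball in $\Omega_k$, and let $I_k$ be its image under $u_k$. On this ball $f$ and $g$ depend only on $u_k$. By (P), $f_j$ and $g_j$ are polynomials there for $j\neq k$. If $f_k$ and $g_k$ were both polynomials on a subinterval of $I_k$, we would have $e^f+e^g=1$ on an open set, with $f,g$ polynomials and $f$ nonconstant. This identity would extend to $\mathbb C^L$ and fail at a zero of $f$. So there is no such subinterval. Define $I_l$ in the same way.

The nonempty open set $\{u_k\in I_k,\ u_l\in I_l\}$ either meets some $\Omega_j$ or has $\nabla D=0$ throughout. In both cases it contains a ball on which $f$ and $g$ depend on a single $u_j$. One of $k,l$ differs from $j$, and (P) gives a contradiction.

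We move the origin to $t^0$ in steps (ii) to (iv). For each $k$, fix a real vector $\xi_k\perp a_k$ with $\partial_{\xi_k}D(0)\ne0$.

**(ii) Smoothness.** We gain derivatives by integration, a usual device for functional equations (Járai, 2005). Choose $s>0$ such that every $\partial_{\xi_k}D$ is nonzero on $|t|<2s$. Suppose that all $f_j,g_j$ are $C^m$ on $I=(-s,s)$, with $m\ge1$. Consider the points $t=ua_k+y$ with $u\in I$, $y\perp a_k$ and $|y|<(1-\sigma)s$. At these points all $u_j$ lie in $I$. Differentiating (1) $m$ times along $a_k$ shows that
$$\sum_j(a_j^{\mathrm T}a_k)^m\left[F(t)f_j^{(m)}(u_j)+G(t)g_j^{(m)}(u_j)\right]$$
is a polynomial in $F$, $G$ and derivatives of order less than $m$. Hence it is $C^1$.

Integrate in $y$ against a test function $\chi$ with integral one. For $j\ne k$, the change of variables $y\mapsto y-u(a_j^{\mathrm T}a_k)\xi_{kj}$ removes $u$ from $u_j$, so the $j$th integral is $C^1$ in $u$. Therefore
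$$\bar F_\chi f_k^{(m)}+(1-\bar F_\chi)g_k^{(m)}\in C^1(I),\qquad\bar F_\chi(u)=\int F(ua_k+y)\chi(y)\,dy.$$
For each $u\in I$, $F(ua_k+y)$ is nonconstant in $y$, so two choices of $\chi$ give different values of $\bar F_\chi(u)$. Solving the two linear equations near $u$ shows that $f_k,g_k$ are $C^{m+1}$ on $I$. By induction they are $C^\infty$ on $I$.

**(iii) Analyticity.** Locally $g=\phi(D)$, where $\phi(z)=-\ln(1+e^z)$. The derivatives of $\phi$ at $D$ are polynomials in $F$, and $\phi''(D)=-FG$. Let $m=2K-2\geq2$. The operator $\partial_{\xi_k}\mathcal D_k^2$ has order $m+1$ and annihilates both $g$ and $D$. If one of its $m+1$ factors is removed, the remaining operator still annihilates $D$, unless that factor is $\partial_{\xi_k}$. Applying it to $g=\phi(D)$ thus gives
$$FG\,(\partial_{\xi_k}D)\,d_k^{(m)}(u_k)=\text{a polynomial in }F\text{ and the }d_j^{(n)}(u_j),\quad1\le n<m.$$
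Restrict to a line through the origin on which no $u_j$ is constant. Together with (8), these equations form a closed system of ordinary differential equations for $F$ and the $d_j^{(n)}$. Its right-hand side is holomorphic near the initial value. So every $d_k$ is analytic near zero. The same follows in turn for $D$, $g$, $g_k^{(K-1)}=\mathcal D_kg$, $g_k$ and $f_k$.

**(iv) Continuation.** By (8), wherever $\partial_{\xi_k}D\neq0$,
$$F=-\frac{\partial_{\xi_k}g}{\partial_{\xi_k}D},\qquad G=\frac{\partial_{\xi_k}f}{\partial_{\xi_k}D}.$$
Factor $k$ does not appear on the right-hand sides. Evaluate at $t=ua_k$, which is BR's direction of integration. This expresses $F_k(u)$ and $G_k(u)$ as rational functions of $F_j,G_j,F_j',G_j'$ at the points $(a_j^{\mathrm T}a_k)u$, $j\ne k$. The denominators are nonzero at $u=0$.

Suppose that all $F_j,G_j$ agree on $(-s,s)$ with meromorphic functions on the disc $|u|<s$. The formulas then define meromorphic functions on $|u|<s/\sigma$. On the real diameter these agree with $F_k,G_k$ outside a discrete set, and hence everywhere by continuity. Iterating, all $F_k,G_k$ extend meromorphically to $\mathbb C$, and (1) holds on $\mathbb C^L$.

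**(v) Zeros.** At a generic point of a complex hyperplane $u_k=c$, the functions $F_j(u_j),G_j(u_j)$, $j\neq k$, are finite and nonzero. Since $F+G=1$, it follows that $F_k$ and $G_k$ have the same poles with the same orders, and no common zero. Take $U_{0k}$ entire, with zeros exactly at these poles and of the same orders. Put $U_{1k}=F_kU_{0k}$ and $U_{2k}=G_kU_{0k}$. ∎

## C Proof of Theorem 3

We may assume that pooling is nontrivial. If $U_{rk}(c)=0$, we say that the complex hyperplane $u_k=c$, and also the column $a_k$, have *color* $r$. A hyperplane has at most one color, but a column may have several. Let $E$ be the span of the colored columns.

**(i) The third color.** We first show:

(T) *If hyperplanes with normals $a_j$ and $a_k$, $j\ne k$, have different colors, their intersection $Z$ lies in a hyperplane of the third color. Its normal is a third column in the span of $a_j,a_k$.*

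By (2), the third product $U_r$ vanishes on $Z$. So one of its factors $U_{rl}(u_l)$ vanishes identically on $Z$. Then $u_l$ is constant on $Z$, and $a_l$ is in the span of $a_j,a_k$. Finally $l\ne j,k$, as a hyperplane has only one color.

**(ii) The subspace $E$.** For real $t$ and $\xi\perp E$, the complex line $t+z\xi$ meets no colored hyperplane. On it $F$ is entire and omits the values 0 and 1, so it is constant by Picard's theorem. Thus $F$ and $\varphi_1/\varphi_2$ depend only on the projection of $t$ on $E$. By nontriviality, $\dim E\ge2$.

At least two colors occur. Otherwise the ratio of the two zero-free products is $e^h$, with $h$ entire and nonconstant. By (2), the union of the colored hyperplanes is then $\{h\in c+2\pi i\mathbb Z\}$ for some $c$. The function $h$ is constant on each of these hyperplanes, and it takes at least two values in $c+2\pi i\mathbb Z$ by Picard's theorem. Hyperplanes with different values are disjoint. So all are parallel, contradicting $\dim E\geq2$.

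It follows that there are distinct columns $a,b$ that can be assigned different colors.

**(iii) The bound.** This is the argument of Edelstein and Kelly (1966), which also works when colors overlap. Suppose that $\dim E\ge5$, and let $N$ be the span of $a,b$. The colored columns outside $N$ define finitely many points in the real projective space of $E/N$, not all on a line. The Sylvester–Gallai theorem states that some line then contains exactly two of them, say $x$ and $y$.

Take a colored column over $x$. Applying (T) to it and to one of $a,b$ gives another column over $x$, with a different color. So we can choose a column over $x$ and a column over $y$ with different colors. By (T), their span contains a third colored column. It defines a third point on the line through $x$ and $y$, a contradiction.

**(iv) Sharpness.** We use the classical desmic pencil (see Pereira and Yuzvinsky, 2008, section 6.2). Take the twelve columns $e_j\pm e_l$, $j<l$, in $\mathbb R^4$. Let $y_j=(c_j+it_j)^2$ with $c_1>c_2>c_3>c_4>0$. Then
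$$(y_1-y_2)(y_3-y_4)+(y_1-y_4)(y_2-y_3)=(y_1-y_3)(y_2-y_4).$$
Each $y_j-y_l$ is a product of Hermitian affine functions of $t_j-t_l$ and $t_j+t_l$, without real zeros. Dividing by the right-hand side gives a solution of (1), to which Lemma 1 applies. The normals $e_1\pm e_2$, $e_3\pm e_4$ of the complex zero hyperplanes of $F$ span $\mathbb R^4$. So $F$ is invariant in no direction. ∎

## D Proof of Theorem 4

If pooling is trivial, with $F$ a function of $u_k$, put $H=\{k\}$ and $E=\mathbb Ra_k$. Otherwise let $H$ index the colored columns.

**(i) The configuration.** Assume that pooling is nontrivial. By A2, subspaces of dimension 2, 3 and 4 contain at most 3, 6 and 10 columns. In particular, the third column that (T) associates with $a,b$ is unique. Denote it by $a*b$. If $\dim E=2$, there are exactly three colored columns, and they can be rescaled to sum to zero.

Now let $\dim E\ge3$. Suppose that a column $a$ has two colors, say 1 and 2. Then $a*b$ exists for every other colored column $b$. By (T), one of $b,a*b$ has color 0, and then the other has colors 1 and 2. Hence there are three linearly independent columns $a,b,c$, each with at least two colors. But then
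$$a,\quad b,\quad c,\quad a*b,\quad a*c,\quad b*c,\quad a*(b*c)$$
are seven distinct columns in dimension three. So each colored column has exactly one color.

For fixed $a$, the involution $b\mapsto a*b$ exchanges the two colors that $a$ lacks. So in any subspace containing two colors, all three occur equally often. As $\dim E\ge3$, each color occurs at least twice.

Take $a$ of color 0 and $b,b'$ of color 1. Their span $E'$ contains at least six columns. So it has dimension three and contains exactly two columns of each color. Suppose that a colored column $c$ lies outside $E'$. Pairing $c$ with the two columns of $E'$ of another color gives two new columns of the third color. The span of $E'$ and $c$ then contains at least twelve columns, which is impossible. Hence $E=E'$.

We can therefore label the six columns $12,34$ (color 1), $14,23$ (color 2) and $13,24$ (color 0), so that the triples $\{12,13,23\}$, $\{12,14,24\}$, $\{13,14,34\}$ and $\{23,24,34\}$ are dependent. The columns $a_{12},a_{13},a_{14}$ generate the others, so they form a basis of $E$. Rescale so that
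$$a_{23}=a_{13}-a_{12},\qquad a_{24}=a_{14}-a_{12},\qquad a_{34}=a_{14}-sa_{13}.$$
The last triple forces $s=1$. Thus $a_{jl}=b_j-b_l$, with $b_1=0$ and $b_j=-a_{1j}$.

**(ii) The other factors.** In all cases, the one, three or six matrices $a_ka_k^{\mathrm T}$, $k\in H$, span the symmetric matrices with range in $E$. As $f$ depends only on the projection on $E$, its Hessian $\sum_kf_k''(u_k)a_ka_k^{\mathrm T}$ lies in their complex span. By A2, for $k\notin H$ we get $f_k''=0$, so $f_k(\tau)=i\mu_k\tau$ with $\mu_k$ real. Since $\nabla f$ lies in the complex span of $E$, we have $\sum_{k\notin H}\mu_ka_k\in E$. A relocation in group 1 therefore removes these terms. The same applies to $g$ and group 2.

**(iii) The triangle.** Put $x_k=iu_k$, so that $x_1+x_2+x_3=0$. Define $\gamma_k=(\alpha_k,\beta_k)$ by (4), and let $\delta_k=\alpha_k-\beta_k$. By Lemma 2 and Hermitian symmetry, these functions are holomorphic near the imaginary axis and real for small real arguments. We evaluate $\gamma_k$ at $x_k$ and work near the origin.

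The equation $dF+dG=0$ says that $\theta=F\alpha_k+G\beta_k$ does not depend on $k$. So the three points
$$\gamma_k=(\theta+G\delta_k,\ \theta-F\delta_k)\tag{9}$$
are collinear. Relocate the pooled factors so that $\theta=0$ at the origin. The $\delta_k$ are generically distinct, since otherwise $dF=FG\sum_k\delta_kdx_k$ would make $F$ a function of one $x_k$.

Let $w_k=F\alpha_k'+G\beta_k'$. Differentiating $\theta$ gives $d\theta=w_kdx_k+\delta_kdF$ for each $k$. Comparing these equations in a direction with one $dx_j=0$ yields
$$w_k=-FG\prod_{j\ne k}(\delta_k-\delta_j).\tag{10}$$
Hence, for $j\ne k$,
$$\det(\gamma_j-\gamma_k,\ \gamma_j'+\gamma_k')=(\delta_j-\delta_k)(w_j+w_k)=-FG(\delta_j-\delta_k)^3=C(\gamma_j-\gamma_k).\tag{11}$$
Here $x_j$ and $x_k$ vary independently. Define
$$\eta_k=(\beta_k',-\alpha_k')-\nabla C(\gamma_k),\qquad\hat\gamma_k=(\gamma_k,1),\qquad\hat\eta_k=\big(\eta_k,\ -\eta_k\cdot\gamma_k-2C(\gamma_k)\big),$$
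where the dot is the bilinear scalar product. As $C$ is a cubic form,
$$C(v-v')=C(v)-\nabla C(v)\cdot v'+\nabla C(v')\cdot v-C(v'),\qquad\nabla C(v)\cdot v=3C(v).$$
Expanding (11) therefore gives
$$\hat\eta_j\cdot\hat\gamma_k=\hat\eta_k\cdot\hat\gamma_j\qquad(j\ne k).\tag{12}$$
Also $\hat\eta_k\cdot\hat\gamma_k=-2C(\gamma_k)$ and $\hat\eta_k\cdot\hat\gamma_k'=-[C(\gamma_k)]'$, so that
$$\hat\eta_k'\cdot\hat\gamma_k=\hat\eta_k\cdot\hat\gamma_k'.\tag{13}$$

Fix a small real point $x^*$ at which the $\delta_k$ are distinct. There $(\hat\gamma_j,\hat\gamma_j',\hat\gamma_k)$ is a basis of $\mathbb R^3$ whenever $j\ne k$. Indeed, $(F,G,-\theta)$ annihilates the independent vectors $\hat\gamma_j,\hat\gamma_k$, and its product with $\hat\gamma_j'$ is $w_j\ne0$.

Let $M$ be the real matrix that maps $(\hat\gamma_1,\hat\gamma_1',\hat\gamma_2)$ to $(\hat\eta_1,\hat\eta_1',\hat\eta_2)$ at $x^*$. By (12), its derivative and (13), $M$ is symmetric. By (12) and its derivative, for every value of $x_3$ the vector $\hat\eta_3-M\hat\gamma_3$ is orthogonal to this basis, so it vanishes. The same argument with the basis $(\hat\gamma_1,\hat\gamma_1',\hat\gamma_3)$, and then with $(\hat\gamma_2,\hat\gamma_2',\hat\gamma_3)$, gives $\hat\eta_k=M\hat\gamma_k$ identically for $k=2$ and $k=1$.

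Put $\Pi(\gamma)=C(\gamma)+\frac12\hat\gamma\cdot M\hat\gamma$. Then $\nabla\Pi(\gamma_k)=(\beta_k',-\alpha_k')$ and $\Pi(\gamma_k)=0$. On the line (9) we know the three roots and the leading coefficient of $\Pi$, so
$$\Pi(\theta+G\delta,\theta-F\delta)=-FG\prod_k(\delta-\delta_k).\tag{14}$$
This holds where the $\delta_k$ are distinct, and elsewhere by continuity. At the origin it gives (3), with $m_k=\delta_k(0)$. Equation (5) extends along the imaginary axis by analyticity.

**(iv) The converse for the triangle.** This is Abel's argument for a cubic. Let $\gamma_k$ solve (5). The flow preserves $\Pi$, so $\Pi(\gamma_k)=0$.

First assume that the $m_k$ are distinct. By (3), each curve $\gamma_k$ crosses the line $p\alpha+q\beta=0$ transversally. For $(P,\theta)$ near $(p,0)$ and $Q=1-P$, the line $P\alpha+Q\beta=\theta$ therefore meets $\gamma_k$ at a parameter $x_k(P,\theta)$ near zero. These three points are the roots of $\Pi$ on the line, so (14) holds with $P,Q$ in place of $F,G$. Differentiating it in $\delta$ and using (5) gives (10) with the same substitution. Also $w_kdx_k=d\theta-\delta_kdP$.

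The sum $\sum_k\delta_k^n/\prod_{j\ne k}(\delta_k-\delta_j)$ equals $0,0,1$ for $n=0,1,2$. Hence
$$\sum_kdx_k=0,\qquad\sum_k\alpha_kdx_k=\frac{dP}P,\qquad\sum_k\beta_kdx_k=\frac{dQ}Q.$$
So $\sum_kx_k=0$, and the functions defined by (4) satisfy $F=P$ and $G=Q$. The map $(P,\theta)\mapsto(x_1,x_2)$ is locally invertible because $\delta_1\ne\delta_2$. Thus $F+G=1$ near the origin.

If the $m_k$ are not distinct, separate them by adding to $\Pi$ a small polynomial of degree at most two in $\alpha-\beta$. The solutions are holomorphic on a common disc and depend continuously on the perturbation, so the identity passes to the limit.

If the solutions exist along the whole imaginary axis, (1) holds for all $t$ by analyticity. The functions (4) are Hermitian because $\Pi$ and the $m_k$ are real. Lemma 1 applies.

**(v) The quadrilateral.** Use the variables $z_j=ib_j^{\mathrm T}t$, whose three independent differences range over $\mathbb C^3$. Consider column 24, and restrict (2) to a hyperplane of color 0 on which $z_1-z_3$ is constant. There $U_1/U_2$ is constant. Only its factor $U_{1,24}/U_{2,24}$ involves both $z_2$ and $z_4$. Applying $\partial_{z_2}\partial_{z_4}$ to the logarithm shows that this factor is the exponential of an affine function. By symmetry, the same holds for the ratio of the two zero-free functions attached to each column.

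Divide the three functions of each column by one of the zero-free ones. Equation (2) becomes
$$e^{\ell_1}T_{12}T_{34}+e^{\ell_2}T_{14}T_{23}=e^{\ell_0}T_{13}T_{24}.$$
Here the $\ell_r$ are affine, and $T_{jl}$ is a nonzero entire function of $z_j-z_l$ that has a zero.

Fix $z_3,z_4$ with $T_{34}\neq0$, regard the terms as functions of $z_1$, and let $z_2$ vary. With $\mu=\partial\ell_1/\partial z_1$, all translates of $e^{\mu x}T_{12}(x)$ lie in the span of two fixed functions, which are exponential multiples of $T_{13}$ and $T_{14}$. The translates span this whole space, since $T_{12}$ has a zero and so is not an exponential.

A two-dimensional translation-invariant space of entire functions is closed under differentiation. It is thus the solution space of a second-order linear equation with constant coefficients. Hence each of $T_{12},T_{13},T_{14}$ is an exponential times a translate of $\sinh(\lambda x)/\lambda$, with a common $\lambda^2$. Repeating the argument with $z_2$ and $z_3$ in place of $z_1$ covers all six functions. The value of $\lambda^2$ is the same each time, as it is determined by the spacing of the zeros.

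Translate the $z_j$ so that $T_{12},T_{13},T_{14}$ vanish when all $z_j$ are equal. This introduces the constants $c_j$. By (T), the other three functions vanish there too. So $F=e^\ell S_{12}S_{34}/(S_{13}S_{24})$, with $\ell$ affine. At generic points of the hyperplanes $z_1=z_4$ and $z_2=z_3$, both $F$ and the fraction equal one. Hence $\ell$ is constant on two nonparallel hyperplanes, and $e^\ell\equiv1$.

Ptolemy's identity $S_{12}S_{34}+S_{14}S_{23}=S_{13}S_{24}$ now gives $G$. It also gives the converse through Lemma 1: for the stated parameters, the $S_{jl}$ are Hermitian, positive at $t=0$, and without real zeros. ∎

## E Proof of Corollary 5

Suppose that pooling is nontrivial at $p$, and hence at $p'\ne p$. Put $U'=p'U_1+(1-p')U_2$. By Lemma 2 applied at $p'$, the ratio $U'/U_1$ is a product of meromorphic functions of the $u_k$. So the zero set of $U'$ is a countable union of hyperplanes whose normals are columns.

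Take $Z$ as in (T). It lies in three colored hyperplanes. Since $U'$ vanishes on $Z$, it also lies in a zero hyperplane of $U'$. The four hyperplanes are distinct, because if two of $U_0,U_1,U_2,U'$ vanished on a hyperplane, so would both $U_1$ and $U_2$. We obtain four columns in a plane, contrary to A2. ∎

## F Proof of Theorem 6

**(i)** Zero means give $\nabla F(0)=0$. In case (b), $\partial\ln F/\partial z_1=S_{23}/(S_{12}S_{13})$. This is nonzero at $t=0$, since no colored hyperplane contains a real point. So case (a) holds.

All three curves start at the origin, so they are the same solution $\gamma=(\alpha,\beta)$ of (5). Write $\delta=\alpha-\beta$. By (3), the quadratic $\Pi-C$ vanishes on the line $p\alpha+q\beta=0$. This gives (7) for some $\Delta$. Then $\gamma'(0)=(q\Delta,-p\Delta)$, so $\Delta=\delta'(0)$ is the difference of variances. If $\Delta=0$, then $\gamma\equiv0$ and pooling is trivial.

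**(ii)** Take $\Pi$ as in (7), with $\Delta\ne0$. By step (iv) of Appendix D, (1) holds near the origin. So do (9) and (14), since $\delta$ is nonconstant. Evaluate them at $(x_1,x_2,x_3)=(i\tau,-i\tau,0)$. There $\theta=0$, $F=p|F_1(\tau)|^2$ and $G=q|G_1(\tau)|^2$, so $0<F<1$. Write $\zeta=\delta(i\tau)$. The three roots in (14) are $\zeta,\bar\zeta,0$, and comparing coefficients gives
$$\gamma(i\tau)=\zeta\,(G,-F),\qquad FG\,|\zeta|^2=\Delta(p-F),\qquad 2FG\,\mathrm{Re}\,\zeta=(p-F)(\nu_1G-\nu_2F).\tag{15}$$
By analyticity, these relations and $F+G=1$ hold as long as the solution exists. They imply
$$(p-F)^2(\nu_1G-\nu_2F)^2\le4\Delta FG\,(p-F).$$
If $\nu_1\nu_2\ne0$, this inequality fails near $F=0$ and near $F=1$. So $FG$ stays away from zero, and $\gamma(i\tau)$ stays bounded by (15). The solution therefore exists for all $\tau$, and Theorem 4 applies. The distributions built in Lemma 1 have mean zero, because $\omega$ is even and $\gamma(0)=0$.

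**(iii)** Suppose that pooling is nontrivial and the factors are symmetric. Then $\delta$ is odd, so $\zeta$ is purely imaginary. Along the path used in (ii), $dF/d\tau=2iFG\zeta$. By (15),
$$\left(\frac{dF}{d\tau}\right)^2=4\Delta F(1-F)(p-F).$$
The function $F$ is analytic and nonconstant, with $F(0)=p$. Once it leaves $p$, its derivative cannot vanish while $0<F<1$. The right-hand side has simple roots, so $F$ reaches 0 or 1 in finite time. This contradicts A1.

**(iv)** Use the expansion $\ln(pe^z+q)=pz+\frac12pq\,z^2+O(z^3)$. First take
$$z=\ln(\varphi_1/\varphi_2)=\tfrac\Delta2\sum_kx_k^2+O(|x|^3).$$
On the plane $\sum_kx_k=0$ we have $(\sum_kx_k^2)^2=2\sum_kx_k^4$. Hence
$$\ln\varphi_0-p\ln\varphi_1-q\ln\varphi_2=\frac{pq\Delta^2}4\sum_kx_k^4+O(|x|^5).$$
The left-hand side is $\sum_kh(x_k)$, where $h(i\tau)=(\ln\varphi_{0k}-p\ln\varphi_{1k}-q\ln\varphi_{2k})(\tau)$. The function $h$ is analytic, does not depend on $k$, and has $h(0)=h'(0)=0$. No sum $\sum_kx_k^n$ with $n\ge2$ vanishes identically on the plane, so $h(x)=\frac14pq\Delta^2x^4+O(|x|^5)$.

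Next take $z=\ln(\varphi_{1k}/\varphi_{2k})=-\frac\Delta2\tau^2+O(|\tau|^3)$. This gives
$$\ln(p\varphi_{1k}+q\varphi_{2k})-p\ln\varphi_{1k}-q\ln\varphi_{2k}=\frac{pq\Delta^2}8\tau^4+O(|\tau|^5).$$
Subtracting this from $h(i\tau)$ proves the claim. ∎
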